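# All or Nothing: Certifying Binary-Scored Policies from Nonstationary, Strongly Mixing Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Performance certificates in reinforcement learning are often proved under total-variation mixing, whereas practitioners measure the decay of correlations. We ask which policy classes can be certified when only correlations are known to decay. The data form a sequence of length $n$, not necessarily stationary or Markov, whose strong ($\alpha$-) mixing coefficients are at most $e^{-s/\tau}$. Each policy is scored on this sequence by a per-step function.

For countable classes of binary scores we prove a dichotomy. Either empirical scores overestimate true scores by at most $O(\sqrt{d\tau/n})$ plus a class-dependent lower-order term, where $d$ is the VC dimension, or the worst-case overestimate equals one at every $n$. In the second case, no procedure gives a simultaneous certificate that is informative in the worst case. The alternative is decided by finite objects that we call *traps*, and the absence of traps of one length gives the optimal rate. Traps also characterize proper agnostic learning and, with a margin, uniform certification of bounded real-valued scores. The upper bounds cover stationary Markov chains with a spectral gap. The converses use nonstationary sequences.

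## 1 Introduction

A treatment policy is usually chosen because it scores well on recorded patient trajectories. Before it is deployed, one wants to know that this score is not an artifact of the choice. This calls for a lower confidence bound that holds for all candidate policies at once, although successive records of a patient are dependent.

The PB-SAC method [1] (see also [2]) approaches the problem with a PAC-Bayesian bound for possibly time-inhomogeneous Markov chains, based on Paulin's inequality [3]. Three features of that work motivate ours:

- Its theorem uses the total-variation mixing time, but its algorithm substitutes an estimate from autocorrelations.
- Its appendix observes that derived signals, such as Bellman errors, need not be Markov.
- It discards each batch after one use, because the next prior is fitted to that batch.

Together they raise a basic question. *Suppose we know only that the past and the future of the observed sequence become uncorrelated. For which classes can we certify a policy that was chosen freely from the same data, and at what rate?*

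For independent data and binary scores, the fundamental theorem of statistical learning gives the answer [4]. The worst-case error either has order $\sqrt{d/n}$ or does not vanish. Blocking carries this theory over to total-variation mixing [5], because distant blocks can be coupled with independent copies. Decay of correlations provides no such coupling. To our knowledge, the published literature gives only sufficient conditions in this setting.

We answer the question for sequences that need not be stationary. An *$m$-trap* is a random word of length $m$ with two properties. Its prefixes and suffixes are nearly uncorrelated, and it always lies inside a member of the class that has small measure. For countable classes we prove the following.

1. **A dichotomy for binary scores (Theorem 3.3).** If there is no $m$-trap for some $m$, empirical scores are certified at rate $C\sqrt{d\tau/n}$ plus a lower-order term depending on $m$. The constant $C$ is universal, and the rate is optimal for $d\ge2$. Otherwise certification fails completely at every length, even when all past–future correlations are arbitrarily small.
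2. **The same dichotomy for learning (Theorem 3.4).** A near-best member of a binary class can be selected from such data exactly when the class and its complements are trap-free. Empirical maximization then achieves the rate above.
3. **A characterization for bounded real scores (Theorem 3.5).** The worst-case overestimate vanishes under every mixing rate exactly when the class is trap-free at every margin.

Excluding $m$-traps rules out only a total failure that occurs with probability one at a single length. The main work is to show that this also rules out rare and partial failures at all lengths. In particular, no binary class has an intermediate worst-case rate such as $n^{-1/3}$ or $1/\log n$.

Section 2 gives background. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Reinforcement Learning & Related Works

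We observe $X=(X_1,\dots,X_n)$ with values in a measurable space $\mathcal X$. A record $X_t$ may contain a state, an action and an outcome. A candidate policy is represented by a measurable score $f:\mathcal X\to[0,1]$. Examples are agreement with a clinician, the value that a fixed critic assigns to the policy's action, and a bounded function of a Bellman error. Set

$$\hat V(f)=\frac1n\sum_{t=1}^nf(X_t),\qquad V(f)=\mathbb E\,\hat V(f),\qquad \Delta(\mathcal F)=\sup_{f\in\mathcal F}\big(\hat V(f)-V(f)\big).$$

The law of $X$ does not depend on $f$. Thus $V(f)=\int f\,d\bar\nu$, where the *average law* $\bar\nu$ is the mean of the laws of the $X_t$. A bound on $\Delta(\mathcal F)$ certifies every policy and every posterior over policies. Classes are assumed nonempty and countable, which avoids measurability issues.

**PAC-Bayes with a fixed prior.** Such bounds need concentration for only one function at a time. A spectral gap is enough for this [6], and PAC-Bayes bounds are known under spectral and strong mixing assumptions [7, 8]. Their divergence term is infinite for a single policy under a continuous prior.

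**Uniform convergence for dependent data.** Under $\beta$-mixing, the averaged form of total-variation mixing, the independent theory transfers [5, 9]. Extensions cover nonstationary data [10] and give sharp leading terms for the square loss [11]. Gamarnik's bounds under a spectral gap depend on the size of the state space [12]. Under $\alpha$-mixing, Andrews and Pollard give sufficient conditions through bracketing numbers [13]. Adams and Nobel show that VC classes converge uniformly under every stationary ergodic process, but without a rate [14].

**Our contribution in context.** Our conditions are necessary and sufficient, and for binary classes they determine the rate. The key lemma is a density increment argument. It borrows the idea of conditioning away correlations from weak regularity [15] and correlation rounding [16]. Here the true mutual information between past and future can be arbitrarily large, and conditioning at one time can damage other times. We handle both problems with a weighted potential.

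### 2.2 Mixing Conditions

For random elements $U,W$, define

$$\alpha(U,W)=\sup_{A,B}\big|\Pr(U\in A,W\in B)-\Pr(U\in A)\Pr(W\in B)\big|.$$

Let $\alpha_X(s)=\max_j\alpha(X_{1:j},X_{j+s:n})$, with $\alpha_X(s)=0$ for $s\ge n$. For $\tau\ge1$, we call $X$ **$\tau$-mixing** if $\alpha_X(s)\le e^{-s/\tau}$ for all $s\ge1$. For example, every function of a stationary Markov chain with absolute spectral gap $1/\tau$ is $\tau$-mixing.

Our lower bounds satisfy a stronger condition. We call $X$ **$\lambda$-decorrelated** if, for every $j$ and all square-integrable $u=u(X_{1:j})$ and $v=v(X_{j+1:n})$,

$$|\operatorname{Cov}(u,v)|\le\lambda\sqrt{\operatorname{Var}u\,\operatorname{Var}v}.$$

If $\lambda\le e^{-n}$, such a sequence is $1$-mixing.

We identify binary functions with sets. For a binary class, $d$ is the maximum of $1$ and its VC dimension. The letter $C$ denotes universal constants.

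## 3 A Certification Framework for Strongly Mixing Data

**Definition 3.1 (Trap).** Let $m\ge2$ and $\kappa\in(0,1]$. An *$(m,\kappa)$-trap* for $\mathcal F$ is a finitely supported random word $x=(x_1,\dots,x_m)$, with average law $\bar\nu$, together with a fixed level $c$, such that:

- **(T1)** $\alpha_x(1)\le1/m$;
- **(T2)** almost surely, some $f\in\mathcal F$ satisfies $f(x_i)\ge c+\kappa$ for all $i$ and $\bar\nu(f>c)\le1/m$.

For binary classes, $c$ and $\kappa$ play no role. Condition (T2) then says that the word lies in a member of measure at most $1/m$, and we speak of an *$m$-trap*. A binary class is **trap-free** if it has no $m$-trap for some $m$.

Our main tool shows that if a word cannot be caught with probability one, then it is caught with only polynomially small probability.

**Lemma 3.2 (Amplification).** *Suppose $\mathcal F$ has no $(m,\kappa)$-trap, and put $a=(2m)^{2m}$. Let $x$ be a finitely supported word of length $m$, with average law $\bar\nu$ and $\alpha_x(1)\le\eta$. Fix $D\subseteq\mathcal X$ and $c\in\mathbb R$. Let $E$ be the event that some $f\in\mathcal F$ satisfies*

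$$\bar\nu\big(D\cap\{f>c\}\big)\le\eta\qquad\text{and}\qquad x_1,\dots,x_m\in D\cap\{f\ge c+\kappa\}.$$

*Then $\Pr(E)\le2\eta^{1/a}$.*

It follows that a set $f\setminus g$ of polynomially small measure receives only polylogarithmically many visits, even when $f$ is chosen after seeing the data. We can therefore replace the class by a finite net, which leads to the main theorem.

**Theorem 3.3 (Dichotomy).** *Let $\mathcal F$ be a countable binary class.*

*(i) Suppose $\mathcal F$ has no $m$-trap for some $m$. Then $d<m^2$. For every $\tau$-mixing sequence of length $n\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta(\mathcal F)\le C\sqrt{\frac{\tau\,(d+\ln(1/\delta))}{n}}+m^{Cm}\,\frac{\tau\ln^4(2n/\delta)}{n}.\tag{1}$$

*(ii) Suppose $\mathcal F$ has an $m$-trap for every $m$. Then for every $n$ and $\lambda\in(0,1)$ there is a $\lambda$-decorrelated sequence of length $n$, possibly nonstationary, on which almost surely some $f\in\mathcal F$ has $\hat V(f)=1$ and $V(f)\le\lambda$.*

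*In case (ii), consider any procedure whose lower bounds on $V(f)$ hold simultaneously over $\mathcal F$ with probability at least $1-\delta$, on every $\lambda$-decorrelated sequence of length $n$. There are a deterministic sequence and an $f$ with $V(f)=1$ for which the procedure reports at most $\lambda$ with probability at least $1-\delta$.*

Let $R_n(\tau)$ be the supremum of $\mathbb E\Delta(\mathcal F)$ over $\tau$-mixing sequences of length $n$. In case (ii), $R_n(\tau)=1$ for every $n$.

In case (i), the leading term is sharp. Let $d\ge2$, let $\tau$ be an integer dividing $n$, and let $n\ge d\tau$. Draw $n/\tau$ independent uniform points from a shattered set of size $d$, and repeat each one $\tau$ times. This sequence is $\tau$-mixing, and $\Delta(\mathcal F)$ is the total-variation error of the empirical law of the draws. Its mean has order $\sqrt{d\tau/n}$. Hence

$$R_n(\tau)\asymp\sqrt{d\tau/n}$$

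for all sufficiently large such $n$, with universal constants.

### 3.1 Selecting a Policy

Now let the records be pairs $(X_t,Y_t)$, where $Y_t\in\{0,1\}$ is the better of two treatments. A binary policy $f$ has accuracy

$$\mathrm{Acc}(f)=\frac1n\sum_t\Pr(f(X_t)=Y_t).$$

A *selector* maps the data to a possibly random $\hat f\in\mathcal F$. Its regret is $\sup_{f\in\mathcal F}\mathrm{Acc}(f)-\mathbb E\,\mathrm{Acc}(\hat f)$. Sampling from a posterior on $\mathcal F$ is one example of a selector.

**Theorem 3.4 (Proper agnostic learning).** *Let $\mathcal F$ be a countable binary class.*

*(i) Suppose $\mathcal F$ has no $m_0$-trap and $1-\mathcal F$ has no $m_1$-trap, and put $m=\max(m_0,m_1)$. On every $\tau$-mixing labelled sequence, a maximizer of empirical accuracy has regret at most*

$$C\sqrt{d\tau/n}+m^{Cm}\,\tau\ln^4(2n)/n.$$

*(ii) Suppose $\mathcal F$ or $1-\mathcal F$ is not trap-free. Then there is $\varepsilon>0$, depending only on $d$, with the following property. For all sufficiently large $n$ and all $\lambda>0$, every selector has regret at least $\varepsilon$ on some $\lambda$-decorrelated, possibly nonstationary, labelled sequence of length $n$.*

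### 3.2 Real-Valued Scores

Real-valued classes can have arbitrarily slow rates even for independent data. The appropriate result is therefore a qualitative one, analogous to the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [17].

**Theorem 3.5.** *For a countable class of $[0,1]$-valued functions, the following are equivalent. Sequences are not required to be stationary.*

*(a) For every $\kappa\in(0,1]$ there is an $m$ such that $\mathcal F$ has no $(m,\kappa)$-trap.*

*(b) For every rate $\bar\alpha(s)\to0$, the supremum of $\mathbb E\Delta(\mathcal F)$ over sequences of length $n$ with $\alpha_X\le\bar\alpha$ tends to $0$ as $n\to\infty$.*

*(c) For every $\varepsilon>0$ there are $n$ and $\lambda>0$ such that $\mathbb E\Delta(\mathcal F)\le\varepsilon$ on all $\lambda$-decorrelated sequences of length $n$.*

**From theory to practice.** Theorem 3.3 also gives a certificate for discounted sums. Given $T$ episodes of length $H$ and a discount $\gamma\in(0,1)$, write

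$$\hat G(f)=\frac1T\sum_{j=1}^T\sum_{t=1}^H\gamma^{t-1}f\big(X^{(j)}_t\big),\qquad G(f)=\mathbb E\,\hat G(f).$$

**Corollary 3.6.** *Suppose the episodes are independent and each is $\tau$-mixing. Suppose the sets $\{f>u\}$, for $f\in\mathcal F$ and rational $u$, form a class with no $m$-trap and with VC dimension at most $d$, where $d\ge1$. Then with probability at least $1-\delta$, every posterior $\rho$ on $\mathcal F$ satisfies*

$$\mathbb E_{f\sim\rho}\big[\hat G(f)-G(f)\big]\le C\sqrt{\frac{\tau(1-\gamma^H)}{T(1-\gamma)}\Big(d+\ln\frac1\delta\Big)}+m^{Cm}\frac{\tau\ln^4(2TH/\delta)}{T}.$$

Up to constants, the leading term depends on $T$, $H$ and $\gamma$ as in [1]. The decorrelation time replaces the total-variation mixing time, and $d$ replaces the KL divergence. The bound stays valid however the prior was tuned, and it applies to point masses.

## 4 Examples

Trap-freeness has to be checked at only one length, and crude arguments suffice.

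**Proposition 4.1.** *Let $\mathcal F$ and $\mathcal F'$ be countable binary classes.*

*(a) Suppose that for every finitely supported law $\nu$ there are $B$ sets, each of measure at most $1/2$, such that every $f\in\mathcal F$ with $\nu(f)\le1/4$ lies in one of them. Then $\mathcal F$ has no $m$-trap for $m>5B$.*

*(b) Suppose every strictly decreasing chain of nonempty intersections of members of $\mathcal F$ has at most $h$ sets, where $h\ge1$. Then $\mathcal F$ has no $4^{h+1}$-trap.*

*(c) If $\mathcal F$ and $\mathcal F'$ are trap-free, so are $\{f\cap f'\}$ and $\{f\cup f'\}$, where $f\in\mathcal F$ and $f'\in\mathcal F'$.*

*(d) Some class of VC dimension at most $2$ has an $m$-trap for every $m$. Its traps are time-inhomogeneous Markov chains.*

Part (a) covers halfspaces in a fixed dimension, by the container lemma of [18]. Part (b) covers zero sets of polynomials of bounded degree in a bounded number of variables, over any field. Part (c) combines such classes. Part (d) shows that both alternatives of Theorem 3.3 occur among VC classes.

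## 5 Conclusion and Limitations

For binary scores on geometrically strongly mixing sequences that need not be stationary, worst-case certification has only two regimes. Either the empirical average attains the optimal rate, or no procedure is informative. Traps decide between the two, as shattered sets do for independent data.

**Limitations.**

- The upper bounds apply to stationary processes and to Markov chains with a spectral gap. We do not prove that trap-freeness is necessary within either of these smaller families.
- Theorem 3.4(ii) concerns selectors that output a member of the class.
- The factor $m^{Cm}$ is large, so (1) identifies the rate and is not a numerically tight certificate.
- The bounds require a valid $\tau$. The autocorrelation of a single signal does not establish one.
- The target is the expected score under the law that generated the data. If deploying a policy changes that law, the shift must be controlled separately.

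# A Mathematical Tools

**Lemma A.1 (Covariances).** *Let $\alpha=\alpha(U,W)$. If $u(U)$ and $v(W)$ take values in intervals of lengths $b$ and $b'$, then $|\operatorname{Cov}(u,v)|\le bb'\alpha$. If the events $A_l\in\sigma(U)$ are disjoint and the events $B_l\in\sigma(W)$ are disjoint, then $\sum_l\operatorname{Cov}(1_{A_l},1_{B_l})\le4\alpha$.*

*Proof.* For the first claim, write $u$ and $v$ as integrals of the indicators of their superlevel sets. For the second, apply the first claim to $\sum_l\sigma_l1_{A_l}$ and $\sum_l\sigma_l1_{B_l}$, and average over independent random signs $\sigma_l$. ∎

## A.1 Published results

**(F1)** [19, 20] For every law $\nu$ and $\eta\in(0,1]$, a binary class has an $\eta$-net in $L^1(\nu)$, consisting of members of the class, whose logarithmic size is at most $Cd\ln(e/\eta)$. For $K$ i.i.d. observations, $\mathbb E\Delta\le C\sqrt{d/K}$.

**(F2)** [20] Let $S$ be a sum of independent centered variables, each bounded by $b$ in absolute value. Then $\|S\|_q\le C(\sqrt{q\operatorname{Var}S}+qb)$ for $q\ge2$.

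**(F3)** [17] A finite set is *$\kappa$-shattered* if there are levels $r_x$ such that every pattern of the alternatives $f(x)\ge r_x+\kappa$ and $f(x)\le r_x-\kappa$ is realized in $\mathcal F$. Suppose that, for each $\kappa>0$, the $\kappa$-shattered sets of a $[0,1]$-valued class have bounded size. Then any subfamily that is pairwise more than $\kappa$ apart in the supremum norm on $N$ points has logarithmic size at most $C_{\mathcal F,\kappa}\ln^2(2N)$.

**(F4)** [21] For every $\lambda>0$ there is $\beta\in(0,1)$ with the following property. If $U,W$ are finitely supported and

$$|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le\beta\sqrt{\Pr(A)\Pr(B)}\qquad\text{for all }A\in\sigma(U),\ B\in\sigma(W),$$

then all functions of $U$ and $W$ have correlation at most $\lambda$ in absolute value.

## A.2 Concentration for one function

**Lemma A.2.** *Let $X$ be $\tau$-mixing with $n\ge2$. Let $|h|\le1$ and $\int|h|\,d\bar\nu\le u$. For $r\ge1$, with probability at least $1-2e^{-r}$,*

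$$|\hat V(h)-V(h)|\le C\Big(u^{1/4}\sqrt{\tau r/n}+\tau r^2\ln n/n\Big).$$

*Proof.* We use the standard blocking method. Take an even integer $q\in[r,r+2]$ and put $b=\lceil4\tau q\ln n\rceil$. Split time into blocks of length $b$, the last possibly shorter. Let $Z_l$ be the centered sum of $h$ over block $l$. Let $S$ be the sum of the $Z_l$ over odd $l$, and let $S'$ be the corresponding sum of independent copies.

Expand $S^q$ into monomials, and separate the blocks of each monomial one at a time by Lemma A.1. This gives

$$|\mathbb ES^q-\mathbb ES'^q|\le4q\,\alpha_X(b)\Big(\sum_l\|Z_l\|_\infty\Big)^q\le4q\,n^{-4q}(2n)^q\le1.$$

Put $u_t=\mathbb E|h(X_t)|$. Then

$$|\operatorname{Cov}(h(X_t),h(X_{t'}))|\le\min\big\{\sqrt{u_tu_{t'}},\,4e^{-|t-t'|/\tau}\big\}\le(\sqrt{u_t}+\sqrt{u_{t'}})\,e^{-|t-t'|/(2\tau)}.$$

Hence $\operatorname{Var}S'\le C\tau\sum_t\sqrt{u_t}\le C\tau n\sqrt u$. By (F2), $\|S\|_q\le C(u^{1/4}\sqrt{q\tau n}+qb)$. Markov's inequality gives $\Pr(|S|>e\|S\|_q)\le e^{-r}$. The even blocks are treated in the same way. ∎

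# B Derivation of the Main Results

## B.1 Reduction to finite supports

For upper bounds it suffices to treat finite subfamilies of $\mathcal F$ and pass to the increasing limit.

Given a finite subfamily and $\xi>0$, partition $\mathcal X$ into finitely many cells on which each of its functions varies by at most $\xi$. Replace $X_t$ by a fixed representative of its cell. This does not increase the mixing coefficients, and it changes $\Delta$ by at most $2\xi$. For binary classes we can take $\xi=0$. We therefore assume in the upper bounds that the class and the support are finite.

## B.2 Proof of Lemma 3.2

Let $P$ be the law of $x$ and let $p=P(E)$. Suppose for contradiction that $\eta<(p/2)^a$. Put

$$w_i=(4m^2)^i,\qquad W=\sum_{i=1}^{m-1}w_i,\qquad \ell=\lfloor W\ln(2/p)\rfloor.$$

Since $W\ge16$, we have $2\ell>W\ln(2/p)$. Since $W\le\frac{16}{15}w_{m-1}$ and $a=4m^2w_{m-1}$, we have $a\ge1+\log_2m+W\ln(3m)$. Therefore

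$$m(3m)^\ell\,\eta\le p.\tag{2}$$

**The potential.** We construct events $E=E_0\supseteq E_1\supseteq\dots\supseteq E_\ell$. For each $i\in\{1,\dots,m-1\}$ we maintain an event $U_i\in\sigma(x_{1:i})$ containing $E_t$, and a positive function $v_i$ of $x_{i+1:m}$. With $Q=P(\cdot\mid E_t)$, define

$$\Phi_i=\ln\frac{P(E_t)}{P(U_i)}+\mathbb E_Q\ln v_i-\ln\mathbb E_Pv_i,\qquad\Phi=\sum_{i=1}^{m-1}w_i\Phi_i.$$

Initially $U_i$ is the whole space and $v_i=1$. After $t$ steps we will have

$$P(E_t)\ge pm^{-t},\qquad(1-\tfrac1m)^t\le v_i\le(1+\tfrac1m)^t,\qquad\Phi\ge W\ln p+2t.\tag{3}$$

These conditions hold for $t=0$.

**Finding a correlation.** Assume (3) for some $t<\ell$. By (2), $P(E_t)\ge m\eta$. The average law under $Q$ is supported on $D$ and is at most $\bar\nu/P(E_t)$. So it gives mass at most $1/m$ to $\{f>c\}$ for every $f$ witnessing $E$. Thus $Q$ satisfies (T2), and it must violate (T1).

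Complementing $B$ if necessary, we obtain an index $j$ and events $A\in\sigma(x_{1:j})$ and $B\in\sigma(x_{j+1:m})$ with

$$\operatorname{Cov}_Q(1_A,1_B)>1/m.$$

This covariance is at most $Q(A)Q(A^c)$, so both $Q(A)$ and $Q(A^c)$ exceed $1/m$.

**The update.** Choose $S\in\{A,A^c\}$ with probability $Q(S)$. Put $E_{t+1}=E_t\cap S$. Replace $U_i$ by $U_i\cap S$ for every $i\ge j$. Multiply $v_j$ by $h_S$, where

$$h_A=1+\frac{Q(A^c)}m1_B,\qquad h_{A^c}=1-\frac{Q(A)}m1_B.$$

Either choice preserves the first two conditions in (3). We now average the change in each term of the potential over $S$.

- For $i\ge j$, the first term of $\Phi_i$ changes by $\sum_SQ(S)\ln\frac{Q(S)}{P(S\mid U_i)}\ge0$.
- For $i<j$, it changes by $\sum_SQ(S)\ln Q(S)\ge-\ln2$.
- For $i\ne j$, the other two terms have zero mean change.
- The term $-\ln\mathbb E_Pv_j$ has nonnegative mean change. This follows from Jensen's inequality, since $\sum_SQ(S)h_S=1$ pointwise.
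- The term $\mathbb E_Q\ln v_j$ has mean change $\mathbb E_Q\ln(1+Z)$, where $Z=(1_A-Q(A))1_B/m$.

In the last item, $|Z|\le1/2$, $\mathbb E_QZ>m^{-2}$ and $\mathbb E_QZ^2\le1/(4m^2)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, that mean change is at least $3/(4m^2)$.

The mean change of $\Phi$ is therefore at least

$$\frac{3w_j}{4m^2}-\ln2\sum_{1\le i<j}w_i\ \ge\ \Big(3-\frac{16}{15}\ln2\Big)w_{j-1}\ \ge\ 2.$$

Fix a choice of $S$ that achieves this gain. Then (3) holds for $t+1$.

**The contradiction.** At $t=\ell$, Jensen's inequality and the inclusion $E_\ell\subseteq U_i$ give

$$\Phi_i\le\ln\frac{\mathbb E_P[1_{U_i}v_i]}{P(U_i)\,\mathbb E_Pv_i}.$$

By Lemma A.1, the numerator is at most $P(U_i)\mathbb E_Pv_i+\eta\max v_i$. By (2) and (3),

$$\eta\max v_i\le\eta\,3^\ell\min v_i\le pm^{-\ell}\min v_i\le P(U_i)\,\mathbb E_Pv_i.$$

Hence $\Phi_i\le\ln2$ for every $i$. Together with (3), this gives $2\ell\le W\ln(2/p)$, a contradiction. ∎

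## B.3 Small sets receive few visits

**Lemma B.1.** *Suppose $\mathcal F$ has no $(m,\kappa)$-trap. Let $X$ be finitely supported and $\tau$-mixing, with $n\ge2$. Put $\eta_n=n^{-1-a(m+3)}$, and fix $D$, $c$ and an integer $r\ge1$. With probability at least $1-2\cdot4^{-r}$, every $f\in\mathcal F$ with $\bar\nu(D\cap\{f>c\})\le\eta_n$ satisfies*

$$\#\{t:X_t\in D,\ f(X_t)\ge c+\kappa\}\le2m(m+3)\,a\,\tau r^2\ln n.$$

*Proof.* Call such an $f$ *small*. Put $s=\lceil a(m+3)\tau r\ln n\rceil$, so that $\alpha_X(s)\le n^{-a(m+3)r}$. A set of times is *caught* if, for some small $f$, all its observations lie in $D\cap\{f\ge c+\kappa\}$.

Take $m$ times with consecutive gaps at least $s$. The average law of their observations is at most $n\bar\nu$. Lemma 3.2, applied with $\eta=n^{-a(m+3)}$, shows that these times are caught with probability at most $2n^{-m-3}$.

Now take $mr$ times with gaps at least $s$, and split them into $r$ consecutive groups of size $m$. Whether a group is caught depends only on its own observations. So all groups are caught with probability at most

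$$(2n^{-m-3})^r+r\,\alpha_X(s).$$

There are at most $n^{mr}$ choices of the times. The probability that some choice is caught is therefore at most

$$(2n^{-3})^r+rn^{-3r}\le2\cdot4^{-r}.$$

If a small $f$ has at least $mrs$ visits, taking every $s$-th visit produces a caught choice. Finally, $mrs\le2m(m+3)a\tau r^2\ln n$. ∎

## B.4 Proof of Theorem 3.3(i)

If $\mathcal F$ shatters $m^2$ points, then $m$ independent uniform draws from them form an $m$-trap. Hence $d<m^2$.

Put $L=\lceil\log_2(1/\eta_n)\rceil$, so that $L\le m^{Cm}\ln n$. For $0\le l\le L$, (F1) gives a $2^{-l}$-net $\mathcal G_l$ in $L^1(\bar\nu)$ with $\ln|\mathcal G_l|\le Cd(l+1)$. Assign to each member of $\mathcal G_l$ a nearest parent in $\mathcal G_{l-1}$, where $\mathcal G_{-1}=\{0\}$.

**The finest net.** Apply Lemma A.2 to the difference between each member of $\mathcal G_l$ and its parent, with

$$u=2^{1-l},\qquad r=r_l=\ln|\mathcal G_l|+l+\ln(8/\delta).$$

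The failure probabilities sum to at most $\delta/2$. Outside the failure event, summing along parents shows that every $g\in\mathcal G_L$ satisfies

$$\hat V(g)-V(g)\le C\sum_{l=0}^L\Big(2^{-l/4}\sqrt{\frac{\tau r_l}n}+\frac{\tau r_l^2\ln n}n\Big).$$

This has the form of the right side of (1).

**The remainder.** For each $g\in\mathcal G_L$, apply Lemma B.1 with

$$D=\{g=0\},\qquad c=0,\qquad\kappa=1,\qquad r=\lceil\ln|\mathcal G_L|+\ln(4/\delta)\rceil.$$

The failure probabilities again sum to at most $\delta/2$. Given $f$, choose $g\in\mathcal G_L$ with $\int|f-g|\,d\bar\nu\le\eta_n$. Then

$$\hat V(f)-V(f)\le\hat V(g)-V(g)+\hat V(f\setminus g)+\eta_n.$$

Outside the failure event, $\hat V(f\setminus g)\le m^{Cm}\tau\ln^3(2n/\delta)/n$ simultaneously for all $f$. This proves (1). ∎

## B.5 From traps to decorrelated sequences

**Lemma B.2.** *Suppose $\mathcal F$ has an $(m,\kappa)$-trap for every $m$. For every $n$ and $\lambda\in(0,1)$ there are a level $c\ge0$ and a finitely supported $\lambda$-decorrelated sequence of length $n$ with the following property. Almost surely, some $f\in\mathcal F$ has $f(X_t)\ge c+\kappa$ for all $t$ and $\bar\nu(f>c)\le\lambda$.*

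*Proof.* **Choosing a block.** Take a trap whose length $m$ is a large multiple of $n$. Condition (T2) forces $c\ge0$. Choose a witness $f_x$ for each word $x$, and divide the word into blocks of length $n$.

Averaging (T2) gives a block whose average law assigns expected mass at most $1/m$ to $\{f_x>c\}$. With probability at least $1-4/(\lambda m)$, that block has a witness of mass at most $\lambda/4$. Condition the block on having such a witness.

Conditioning on an event of probability $1-\zeta$ increases $\alpha$ by at most $3\zeta$. By taking $m$ large, we obtain a law $P$ on words of length $n$ whose witnesses have mass at most $\lambda/2$, and whose coefficient $\alpha(1)$ is at most an arbitrarily small $\eta$.

**Removing correlated events.** We now delete a small exceptional part, in the spirit of [22]. Let $\beta$ be given by (F4), and put $M=2n/\beta^2$. At each stage, let $\zeta$ be the $P$-mass of the deleted words, and let $Q$ be $P$ conditioned on the remaining words. We show by induction that $\zeta\le8M\eta$ when $\eta$ is small enough.

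Suppose $Q$ is not $\lambda$-decorrelated. By (F4), at some cut there are a set $A$ of surviving prefixes and a set $B$ of surviving suffixes with

$$|Q(A\cap B)-\sigma^2|>\beta\sigma,\qquad\sigma=\sqrt{Q(A)Q(B)}.$$

The left side is at most $\eta+3\zeta$. Hence $\sigma\le(\eta+3\zeta)/\beta\le\beta$ for small $\eta$. The deviation must then be positive, so $Q(A\cap B)>\beta\sigma$. Both $Q(A)$ and $Q(B)$ exceed $\beta\sigma$, and so both are less than $\sigma/\beta$. Therefore

$$Q(A\cup B)\le2\beta^{-2}\min\{Q(A\cap B),\ \eta+3\zeta\}.\tag{4}$$

Delete $A\cup B$, and let $\zeta'$ be the new total deleted mass. The second bound in (4) gives $\zeta'\le33M^2\eta$. Thus $M\zeta'\le1/2$ for small $\eta$.

At a fixed cut, the prefix sets $A_l$ deleted so far are disjoint, and so are the suffix sets $B_l$. Each of the two families has total $P$-mass at most $\zeta'$. Lemma A.1 gives

$$\sum_lP(A_l\cap B_l)\le4\eta+\zeta'^2.$$

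By the first bound in (4), each deletion removes $P$-mass at most $2\beta^{-2}P(A_l\cap B_l)$. Summing over deletions and cuts gives $\zeta'\le M(4\eta+\zeta'^2)$. Since $M\zeta'\le1/2$, we conclude that $\zeta'\le8M\eta$. This completes the induction.

The support is finite, so the deletions stop. The final law is $\lambda$-decorrelated. Since $\zeta\le1/2$, its witnesses have mass at most $\lambda$. ∎

**Proof of Theorem 3.3(ii).** The first claim is Lemma B.2 with $\kappa=1$ and $c=0$.

For the second claim, run the procedure on this sequence. With probability at least $1-\delta$, it reports at most $\lambda$ for the witness $f_X$. The same is therefore true conditionally on $X=x$, for some $x$. On the deterministic sequence $x$ the procedure receives identical input, and there $V(f_x)=1$. ∎

## B.6 Proof of Theorem 3.4

**(i)** The accuracy score is $f(x)y+(1-f(x))(1-y)$. A trap for the class $\{f(x)y\}$ has all labels equal to $1$, so it projects to a trap for $\mathcal F$. Likewise, a trap for $\{(1-f(x))(1-y)\}$ projects to a trap for $1-\mathcal F$. Both classes have VC dimension at most $d$.

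The regret of an empirical maximizer is at most the sum of $\mathbb E\Delta$ over these two classes. Integrating (1) over $\delta$ gives the claim.

**(ii)** If $d=\infty$, the classical no-free-lunch theorem for i.i.d. data applies. So let $d<\infty$. By flipping the labels if necessary, assume that $\mathcal F$ has traps of every length. We may also assume $\lambda\le1/4$.

Choose an integer $K=O(d)$ so that the bound $C\sqrt{d/K}$ in (F1) is at most $1/4$. Let $n\ge2K$ and $\ell=\lfloor n/(2K)\rfloor$. Let $Z^1,\dots,Z^{2K}$ be independent copies of the word of length $\ell$ from Lemma B.2, with average law $\bar\nu$. Concatenate them, labelling the first $K$ copies $1$ and the others $0$. Fill any remaining positions with a fixed point and independent fair labels.

For $j\le K$ and a word $z$ in the support, let instance $(j,z)$ be this sequence with $Z^j$ replaced by the deterministic word $z$. Every instance is $\lambda$-decorrelated. Indeed, averaging over the independent blocks that do not meet the cut preserves covariances and does not increase variances.

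Write $\hat z(f)$ for the fraction of letters of $z$ that lie in $f$. In instance $(j,z)$,

$$\mathrm{Acc}(f)=\frac12+\frac\ell n\big(\hat z(f)-\bar\nu(f)\big).$$

The witness of $z$ makes the bracket at least $3/4$.

Now draw $J$ uniformly from $\{1,\dots,K\}$ and use the instance $(J,Z^J)$. The observed data consist of $2K$ independent copies and are independent of $J$. For any selector, the expected bracket is therefore at most

$$\mathbb E\sup_{f\in\mathcal F}\frac1K\sum_{j=1}^K\big(\hat Z^j(f)-\bar\nu(f)\big)\le\frac14.$$

To see the last inequality, choose a uniform letter from each word. These letters are i.i.d. with law $\bar\nu$, so Jensen's inequality and (F1) apply.

Some instance therefore has regret at least $\ell/(2n)\ge1/(8K)$. ∎

## B.7 Proof of Theorem 3.5

**(b) implies (c).** Take $\bar\alpha(s)=e^{-s}$, a large $n$, and $\lambda=e^{-n}$.

**(c) implies (a).** Suppose $(m,\kappa)$-traps exist for every $m$. Lemma B.2 gives $\Delta(\mathcal F)\ge\kappa-\lambda$ almost surely, at every length and for arbitrarily small $\lambda$. This contradicts (c).

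**(a) implies (b).** We first check the hypothesis of (F3). A sufficiently large $\kappa$-shattered set contains $m^2$ points whose levels lie in one interval $[c,c+\kappa]$. Independent uniform draws from these points form an $(m,\kappa)$-trap. Hence $\kappa$-shattered sets have bounded size for every $\kappa$.

*Geometric rate.* Let $X$ be $1$-mixing. Fix $\kappa$, a corresponding $m$, and $\eta_n$ as in Lemma B.1. Implicit constants below depend only on $\mathcal F$ and $\kappa$.

Let $\mathcal G\subseteq\mathcal F$ be maximal subject to $\bar\nu(|g-g'|>\kappa)>\eta_n$ for all distinct $g,g'\in\mathcal G$. With positive probability, $N=1+\lceil2\eta_n^{-1}\ln|\mathcal G|\rceil$ independent draws from $\bar\nu$ separate every pair by more than $\kappa$. By (F3), $\ln|\mathcal G|=O(\ln^2(2N))$. It follows that $\ln|\mathcal G|=O(\ln^2n)$.

Each $f$ has some $g\in\mathcal G$ with $\bar\nu(|f-g|>\kappa)\le\eta_n$. For $c\in\kappa\mathbb Z$, put

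$$D_{g,c}=\{c-2\kappa<g\le c-\kappa\}.$$

These sets partition $\mathcal X$, and at most $2+1/\kappa$ of them are nonempty. We have $\bar\nu(D_{g,c}\cap\{f>c\})\le\eta_n$. Moreover, on $D_{g,c}$ the inequality $f\ge g+3\kappa$ implies $f\ge c+\kappa$.

Apply Lemma B.1 to all pairs $(g,c)$ and Lemma A.2 to all $g$, with $r=O(\ln^2n)$. With probability at least $1-1/n$, two things hold:

- for every $f$, the inequality $f\ge g+3\kappa$ holds at only $O(\ln^5n)$ observations;
- $|\hat V(g)-V(g)|=o(1)$ uniformly over $\mathcal G$.

Since $V(g)\le V(f)+\kappa+\eta_n$, this gives $\Delta(\mathcal F)\le4\kappa+o(1)$. As $\kappa$ is arbitrary, $R_n(1)\to0$.

*General rate.* Fix $n_0$, and choose $s$ with $\bar\alpha(s)\le e^{-n_0}$. Split time into arithmetic progressions of length $n_0$ and step $s$, leaving fewer than $n_0s$ indices. Each progression is $1$-mixing. Subadditivity of the supremum gives

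$$\mathbb E\Delta(\mathcal F)\le R_{n_0}(1)+n_0s/n.$$

Let $n\to\infty$ and then $n_0\to\infty$. ∎

## B.8 Proof of Corollary 3.6

Let $\Delta_h$ be the positive part of $\Delta(\mathcal F)$ for the concatenation of the first $h$ steps of all episodes. This sequence is $\tau$-mixing and has length $Th$.

Since $f=\int_0^11\{f>u\}\,du$, the quantity $\Delta_h$ is bounded by the corresponding quantity for the superlevel sets. Integrating (1) gives, for $q\ge1$,

$$\|\Delta_h\|_q\le C\sqrt{\frac{\tau(d+q)}{Th}}+m^{Cm}\frac{\tau(\ln(2Th)+q)^4}{Th}.$$

The case $Th=1$ is trivial.

Put $p_h=(1-\gamma)\gamma^{h-1}$ for $h<H$, and $p_H=\gamma^{H-1}$. This is a probability vector with

$$\sum_{h\ge t}p_h=\gamma^{t-1},\qquad\sum_hhp_h=\frac{1-\gamma^H}{1-\gamma}.$$

Hence $\sup_f(\hat G(f)-G(f))\le\sum_hp_h\,h\,\Delta_h$. Apply the triangle inequality in $L^q$, and bound $\sum_hp_h\sqrt h$ by Jensen's inequality. Markov's inequality with $q=1+\ln(1/\delta)$ then gives the claim. ∎

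## B.9 Proof of Proposition 4.1

**(a)** Suppose an $m$-trap exists with $m>5B$, and take the $B$ sets associated with its average law. For each of these sets, the fraction of letters lying in it has mean at most $1/2$. By (T1), its variance is at most $5/(4m)$. Chebyshev's inequality shows that the set contains the whole word with probability at most $5/m$. Then (T2) gives $1\le5B/m$, a contradiction.

**(b)** Suppose an $m$-trap exists with $m=4^{h+1}$. For an interval $I$, let $\mathrm{cl}(I)$ be the intersection of all members of $\mathcal F$ that contain every $x_i$ with $i\in I$.

Start from the whole interval, and pass to a half with strictly smaller closure whenever one exists. By hypothesis this stops at a depth less than $h$, at an interval whose two halves have equal closures. There are fewer than $2^h$ intervals at these depths. So some fixed pair of halves $I,I'$ satisfies

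$$\Pr\big(\mathrm{cl}(I)=\mathrm{cl}(I')\big)\ge2^{-h}.$$

Every possible closure $S$ lies in a witness, so $\sum_i\Pr(x_i\in S)\le1$. It follows that $\Pr(\mathrm{cl}(I)=S)\le1/|I|\le2^h/m$. The second part of Lemma A.1 now gives

$$2^{-h}\le\frac{2^h}m+\frac4m,$$

which is false for $m=4^{h+1}$.

**(c)** On a $1$-mixing sequence, take the finest nets from Section B.4 for both classes. They have size $n^{O(1)}$. Let $g,g'$ be the approximants of $f,f'$. Then

$$f\cap f'\subseteq(g\cap g')\cup(f\setminus g)\cup(f'\setminus g'),\qquad V(g\cap g')\le V(f\cap f')+2/n.$$

Lemma A.2 controls all the sets $g\cap g'$ simultaneously, and Lemma B.1 controls both remainders. Hence $R_n(1)\to0$ for the class of intersections. By Theorem 3.3(ii), this class is trap-free. The proof for unions is identical.

**(d)** We use random Cayley expanders [23]. Fix $m$. For each $i<m$, draw a list of $L^2$ independent uniform vectors in $\mathbb F_2^L$. For large $L$, the following two properties hold with positive probability.

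- Every nontrivial character has average at most $1/m$ in absolute value on every list. By Hoeffding's inequality, this fails with probability at most $2m\,2^Le^{-L^2/(2m^2)}$.
- Distinct choices of one entry from each list have distinct sums. This fails with probability at most $L^{4m}2^{-L}$.

Fix such lists. Form $m$ disjoint layers, each a copy of $\mathbb F_2^L$. Join $z$ in layer $i$ to $z+s$ in layer $i+1$, for every $s$ in list $i$. Let $\mathcal F_m$ consist of the vertex sets of the paths that take one vertex from each layer.

By the second property, two vertices of such a path determine the part of the path between them. Hence no three points are shattered.

Consider the random path with a uniform start and independent uniform steps. It is a Markov chain that is uniform on each layer, so every member of $\mathcal F_m$ has average measure $2^{-L}\le1/m$. Characters diagonalize each transition, so the first property and the Markov property give (T1). The random path is therefore an $m$-trap.

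Finally, take the union of the classes $\mathcal F_m$ on disjoint domains. It is countable, has VC dimension at most $2$, and has an $m$-trap for every $m$. ∎
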